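# Decomposing Any Number of Interacting Local Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which maps result from applying local phonological processes in order, and how many steps a given map requires. A total function is a composition of $d$ Input Strictly Local (ISL) functions if and only if it is subsequential and its canonical transducer is counter-free, outputs nothing on a loop shared by two states, and has height less than $d$. Height is a computable measure of how deeply the transducer's loops are nested. We then show that simplex ISL$_2$ functions, which rewrite one symbol in one environment, generate every prefix-preserving map in this hierarchy. This holds over every alphabet with at least two symbols, without auxiliary symbols. It follows that arbitrary cascades of simplex functions can be learned in the limit by inferring a transducer and decomposing it. Deciding whether a decomposition exists is PSPACE-complete, and the worst-case data requirement for cascades of size $m$ is $2^{\Theta(m)}$.

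## 1 Introduction

A rule-based phonological grammar is an ordered list of simple processes, of which a learner observes only the combined effect. In Lardil, for example, loss of a final vowel exposes a consonant that a second process then deletes (Hale, 1973).

(1) Feeding in Lardil

a. /putuka/ → putuk → [putu] 'short'

b. /murkunima/ → murkunim → [murkuni] 'nullah'

Individual processes of this kind are Input Strictly Local (ISL) functions (Chandlee, 2014). Building on Hua and Jardine (2021), Wang and Jardine (2026) learn an interaction in two stages: they infer a transducer for the whole map with OSTIA (Oncina et al., 1993), and then decompose it. Their algorithm treats two recoverable simplex ISL$_2$ functions. They leave open the cases of larger windows and of arbitrarily many functions.

Behind both cases lies the question of which transducers can be decomposed at all. The ISL functions are not closed under composition (Chandlee et al., 2018, supplementary materials). Lambert and Heinz (2023) characterize the total ISL functions algebraically and identify a subclass that is closed. Ordered rewrite rules stay within the regular relations (Kaplan and Kay, 1994), but for rules with bounded contexts this is only an upper bound. The theorem of Krohn and Rhodes (1965) decomposes every counter-free transducer, but its components remember a bit over unbounded distances and so are not local. To our knowledge, even the compositions of two ISL functions have not been characterized.

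We give an exact answer for every number of functions.

- **Theorem 1** characterizes the compositions of $d$ ISL functions for each $d$. It gives a formula for the least number of local steps a map needs.
- **Theorem 2** characterizes the compositions of simplex ISL$_2$ functions over a fixed alphabet.
- **Theorems 3 and 4** give the complexity of deciding decomposability, a learner for all such compositions, and matching exponential bounds on the data required.

The case $d=1$ of Theorem 1 is the characterization of Lambert and Heinz. Our construction borrows the tracking of sets of possible states from Zeiger (1967), the use of graphs in place of alphabets from Tilson (1987), and higher block presentations from symbolic dynamics (Lind and Marcus, 1995). Our notion of height is closely related to the regular $\mathcal D$-length of a monoid, which Jecker (2021) uses to bound Ramsey functions.

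Sections 2 and 3 give notation and define the function classes. Section 4 proves the two characterizations. Sections 5 to 7 present the learning problem, the algorithm and its complexity. Section 8 concludes.

## 2 Preliminaries

Throughout, $\Sigma$ is a finite alphabet containing distinct symbols $a$ and $b$, and $\lambda$ is the empty string. The string $\mathrm{suff}_k(w)$ consists of the last $k$ symbols of $w$, or all of $w$ if $|w|<k$. Functions are total unless we say otherwise.

A *subsequential finite-state transducer* (SFST) has a finite state set $Q$, an initial state $q_0$, transitions $q\mapsto q\cdot\sigma$ with output strings $\omega(q,\sigma)$, an initial output $\alpha$, and final outputs $\iota(q)$. Extending transitions and outputs to strings, it computes
$$f(w)=\alpha\,\omega(q_0,w)\,\iota(q_0\cdot w).$$
Such functions are *subsequential*. The size of an SFST is its number of transitions plus the total length of its outputs.

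Let $\mathring f(w)$ be the longest common prefix of the strings $f(wu)$. The *tail function* of $w$ is $f_w(u)=\mathring f(w)^{-1}f(wu)$. The *canonical* SFST $T_f$ has the tail functions as states, with initial state $f_\lambda$ and
$$f_w\cdot\sigma=f_{w\sigma},\qquad \omega(f_w,\sigma)=\mathring f(w)^{-1}\mathring f(w\sigma),\qquad \alpha=\mathring f(\lambda),\qquad \iota(f_w)=f_w(\lambda).$$
It can be computed in polynomial time from any SFST for $f$ (see Choffrut, 2003).

The result of applying $T'$ and then $T''$ is computed by the product $T''\circ T'$ on $Q'\times Q''$, in which
$$(p,q)\cdot u=(p\cdot u,\ q\cdot\omega'(p,u)),\qquad \omega((p,q),u)=\omega''(q,\omega'(p,u)).$$
Its initial state and its initial and final outputs are obtained by passing $\alpha'$ and $\iota'$ through $T''$.

We call $f$ *prefix-preserving* if $f(\lambda)=\lambda$ and $f(w)$ is always a prefix of $f(wu)$. A subsequential $f$ is prefix-preserving exactly when the initial and final outputs of $T_f$ are empty.

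## 3 Function Classes

**Definition 1 (ISL; Chandlee, 2014).** A function $f$ is ISL$_k$ if $f_w$ depends only on $\mathrm{suff}_{k-1}(w)$. It is ISL if it is ISL$_k$ for some $k$.

A *window function of width $k$* has the form
$$g(\sigma_1\cdots\sigma_n)=\prod_{i=1}^n\gamma\big(\mathrm{suff}_k(\sigma_1\cdots\sigma_i)\big),$$
where $\gamma$ assigns an output string to each window. A window function followed by a homomorphism is a window function of the same width.

**Remark 1.** If $g$ has width $k$, then every function $w\mapsto\alpha\,g(w)\,\iota(\mathrm{suff}_{k-1}(w))$ is ISL$_k$. It is computed by an SFST whose state after reading $w$ is $\mathrm{suff}_{k-1}(w)$.

**Definition 2 (Simplex function, cascade).** Let $\tau\in\Sigma$, let $y\in\Sigma^*$ with $y\neq\tau$, and let $e\in\Sigma\cup\{\rtimes\}$. The *simplex* function $[\tau\to y/e]$ simultaneously replaces by $y$ every $\tau$ that immediately follows $e$ in the input, where $\rtimes$ stands for the left edge of the word. A *cascade* is a finite list of simplex functions over $\Sigma$, applied in order. Its size is the sum of $1+|y|$ over its members.

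These are the left-simplex ISL$_2$ functions of Hua and Jardine (2021) and Wang and Jardine (2026). We also call them rules.

For a nonempty string $u$, let $\mathrm{Fix}(u)=\{q\in Q: q\cdot u=q\}$. If this set has at least two elements, it is a *loop set*.

**Definition 3 (Counter-free, quiet, height).** An SFST $T$ is

1. *counter-free* if $q\cdot u^j=q$ with $j\ge1$ implies $q\cdot u=q$;
2. *quiet* if, whenever $\mathrm{Fix}(u)$ is a loop set, $\omega(q,u)=\lambda$ for every $q\in\mathrm{Fix}(u)$.

Its *height* $h(T)$ is the largest $r$ for which there are loop sets $P_1\supsetneq\cdots\supsetneq P_r$. The height is $0$ if there are no loop sets.

The first condition is classical (McNaughton and Papert, 1971). The second says that the transducer can carry a distinction across a repeated string only while erasing that string.

**Remark 2.** If $T$ is counter-free and $n\ge|Q|$, then $Q\cdot u^n=\mathrm{Fix}(u)=\mathrm{Fix}(u^n)$. Indeed, $q\cdot u^n$ lies on a cycle of the map $p\mapsto p\cdot u$, and all such cycles are fixed points.

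**Example 1.** Over $\{a,b,c\}$, let $f$ change $a$ to $b$ when the nearest preceding input symbol other than $c$ is $a$. Then $T_f$ has two states, and $c$ loops at both with output $c$. So $T_f$ is not quiet. If $f$ also deletes every $c$, then $T_f$ is counter-free and quiet, with height $1$.

## 4 Composition of input strictly local functions

### 4.1 Properties preserved by composition

**Lemma 1.** If $g$ is ISL, then $T_g$ is counter-free and quiet, with height $0$. If moreover $T''$ is counter-free and quiet, then so is $T''\circ T_g$, and $h(T''\circ T_g)\le h(T'')+1$.

*Proof.* Let $u$ be nonempty. All sufficiently high powers of $u$ have the same $(k-1)$-suffix, so they send every state of $T_g$ to one and the same state $p_u$. Thus $p_u$ is the only state fixed by $u$ or by any power of $u$. This proves the first claim.

Let $y$ be the output of $T_g$ on $u$ from $p_u$. In the product,
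$$\mathrm{Fix}(u^j)=\{p_u\}\times\{q: q\cdot y^j=q\}.$$
This set does not depend on $j\geq 1$, so the product is counter-free. If the set has at least two elements, then either $y=\lambda$ or its second factor is a loop set of $T''$. In both cases the output $\omega''(q,y)$ at each of its states is empty, so the product is quiet.

All members of a chain of loop sets have the same first factor. Every member after the first has a second factor smaller than $Q''$, which must therefore be a loop set of $T''$. This gives the bound on height. □

**Lemma 2.** If some SFST $T$ for $f$ is counter-free and quiet, then so is $T_f$, and $h(T_f)\le h(T)$.

*Proof.* Let $y_q$ be the longest common prefix of the strings $\omega(q,u)\iota(q\cdot u)$. If $w$ reaches $q$, then $\mathring f(w)=\alpha\,\omega(q_0,w)\,y_q$. So $f_w$ depends only on $q$; call it $\theta(q)$. The map $\theta$ takes the reachable states of $T$ onto the states of $T_f$ and commutes with transitions. Writing $\omega_f$ for the outputs of $T_f$, we have
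$$y_q\,\omega_f(\theta(q),u)=\omega(q,u)\,y_{q\cdot u}. \tag{2}$$

Let $n=|Q|$. The strings $u^n$ and $u^{n+1}$ act identically in $T$, hence in $T_f$. So $T_f$ is counter-free.

If $u$ fixes $\theta(q)$, then $q\cdot u^n$ is a preimage of $\theta(q)$ fixed by $u$. So the states fixed by $u$ in $T_f$ are exactly the images of the reachable states fixed by $u$ in $T$. By (2), corresponding loops have outputs of equal length. Hence $T_f$ is quiet.

Finally, let $u_1,\dots,u_r$ define loop sets $P_1\supsetneq\cdots\supsetneq P_r$ in $T_f$. Put $z_1=u_1^n$ and $z_{i+1}=(u_{i+1}^nz_i)^n$. In $T$, Remark 2 gives
$$\mathrm{Fix}(z_{i+1})=Q\cdot z_{i+1}\subseteq Q\cdot z_i=\mathrm{Fix}(z_i).$$
In $T_f$, induction shows that $z_i$ acts as $u_i^n$, because $u_{i+1}^n$ maps into $P_{i+1}$, which $z_i$ fixes pointwise. So the reachable part of $\mathrm{Fix}(z_i)$ maps onto $P_i$. The sets $\mathrm{Fix}(z_i)$ are therefore distinct loop sets of $T$, and $r\le h(T)$. □

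### 4.2 Transducers over graphs

For the converse, we remove one local step at a time from a transducer. What remains will only be applied to outputs of that step. We keep track of these by letting it read paths in a graph.

**Definition 4 (Graph transducer).** A *graph transducer* $M$ consists of:

- a finite directed multigraph;
- a nonempty finite set $Q_v$, the *fiber*, at each vertex $v$;
- for each edge $e$ from $v$ to $v'$ and each $q\in Q_v$, a state $q\cdot e\in Q_{v'}$ and an output $\omega(q,e)\in\Sigma^*$;
- an initial vertex $v_0$ and an initial state $q_0\in Q_{v_0}$.

An *input* is a path $x$ from $v_0$, regarded as a string of edges. The output is $M(x)=\omega(q_0,x)$.

For a path $x$ from $v$, let $\mathrm{Im}(x)=Q_v\cdot x$. Definition 3 and Remark 2 carry over, with nonempty closed paths in place of nonempty strings. A chain of loop sets must lie at a single vertex. An SFST with empty initial and final outputs is a graph transducer with one vertex.

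We use two operations.

**Windowing.** For $N\ge1$, define $M^{[N]}$ as follows. Its vertices are the paths $w$ of length $N$ in $M$, with fiber $\mathrm{Im}(w)$, and the inputs $w$ of length less than $N$, with fiber $\{q_0\cdot w\}$. The empty input is the initial vertex. Whenever $we$ is a path, there is an edge $(w,e)$ from $w$ to $\mathrm{suff}_N(we)$. It has the action and outputs of $e$, restricted to the fiber of $w$. This action maps into the fiber of $\mathrm{suff}_N(we)$, as required.

Each input $x$ of $M$ determines an input $g(x)$ of $M^{[N]}$ with the same output, and $g$ is a window function of width $N+1$. (On windows that occur in no input, let $g$ output $\lambda$.) Closed paths of $M^{[N]}$ project to closed paths of $M$ that behave identically on the smaller fibers. So windowing preserves being counter-free and quiet.

**Contraction.** Call an edge *idle* if it lies on a closed path all of whose edges act as bijections between fibers of size at least two.

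**Lemma 3.** Let $M$ be counter-free and quiet, with a one-element initial fiber. There is a counter-free, quiet graph transducer $M^\flat$ such that:

1. its vertices, with their fibers, are among those of $M$;
2. deleting the idle edges from an input of $M$ gives an input of $M^\flat$ with the same output;
3. each edge of $M^\flat$ has the endpoints, action and outputs of a path in $M$ consisting of one non-idle edge between two idle paths, and idle paths output nothing;
4. $M^\flat$ has no idle edges.

*Proof.* A nonempty closed path of idle edges permutes its fiber. Since $M$ is counter-free, this permutation is the identity. Since $M$ is quiet, the path outputs nothing. Every idle edge begins such a path, so idle edges output nothing.

Reachability along idle edges is an equivalence relation on vertices. Choose a representative $\bar v$ for the class of each $v$. Choose idle paths $s_v$ from $\bar v$ to $v$ and $t_v$ from $v$ to $\bar v$, both empty if $v=\bar v$. The initial vertex is alone in its class.

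The vertices of $M^\flat$ are the representatives. Each non-idle edge $e$ from $v$ to $v'$ becomes an edge from $\bar v$ to $\bar v'$ that behaves as $s_v\,e\,t_{v'}$. This gives 1 and 3. It also shows that closed paths of $M^\flat$ behave as closed paths of $M$, so $M^\flat$ is counter-free and quiet. A closed path witnessing an idle edge of $M^\flat$ would expand to one witnessing that a non-idle edge of $M$ is idle. This gives 4.

For 2, we show by induction that when $M$ is at $v$ in state $q$, then $M^\flat$ is at $\bar v$ in state $q\cdot t_v$ and has produced the same output. Let the next edge be $e$, from $v$ to $v'$. The closed idle path $t_vs_v$ acts as the identity, so
$$(q\cdot t_v)\cdot s_v\,e\,t_{v'}=(q\cdot e)\cdot t_{v'}. \tag{3}$$
If $e$ is not idle, (3) is the move of $M^\flat$, and its output is $\omega(q,e)$. If $e$ is idle, then $s_v\,e\,t_{v'}$ is a closed idle path. In that case (3) says that the state of $M^\flat$ is already correct, and neither machine produces output. □

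### 4.3 The number of local steps

The main step of the proof is that windowing followed by contraction lowers the height.

**Lemma 4.** Let $M$ be counter-free and quiet. Put $N=\sum_v2^{|Q_v|}$ and $W=M^{[N]}$. If $h(M)=0$, then every fiber of $W$ has one element. If $h(M)\geq 1$, then $h(W^\flat)\le h(M)-1$.

*Proof.* Let $w$ be a path of length $N$ in $M$. Among its $N+1$ prefixes, two distinct ones, $x$ and $xu$, have the same final vertex and the same image. The closed path $u$ permutes $\mathrm{Im}(x)$, so it fixes $\mathrm{Im}(x)$ pointwise. Thus
$$\mathrm{Im}(x)\subseteq\mathrm{Fix}(u)\quad\text{and}\quad|\mathrm{Im}(w)|\le|\mathrm{Fix}(u)|. \tag{4}$$
If $h(M)=0$, then $|\mathrm{Fix}(u)|\le1$, which proves the first claim.

For the second, let $P_1\supsetneq\cdots\supsetneq P_r$, with $r\ge1$, be loop sets of $W^\flat$ at a vertex $z$. We construct a chain of $r+1$ loop sets in $M$. By Lemma 3, $P_i=\mathrm{Fix}(\pi_i)$ for a closed path $\pi_i$ of $W$ at $z$ that contains a non-idle edge.

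*Step 1: a larger fiber.* Since $\pi_1$ fixes $P_1$, each prefix of $\pi_1$ is injective on $P_1$. Suppose that every fiber along $\pi_1$ had exactly $|P_1|$ elements. Then every edge of $\pi_1$ would be a bijection, and so all these edges would be idle. Hence $\pi_1$ visits a vertex $w$ whose fiber has more than $|P_1|$ elements. Both $w$ and $z$ are paths of length $N$ in $M$, since their fibers are not singletons. Choose $x$ and $u$ for this $w$ as in (4).

*Step 2: projection to $M$.* Let $\rho_i$ be the projection of $\pi_i^N$ to $M$. It is a closed path with suffix $z$, so its image lies in $\mathrm{Im}(z)$. On $\mathrm{Im}(z)$ it acts as $\pi_i^N$. Since $N$ exceeds every fiber size, Remark 2 gives
$$\mathrm{Im}(\rho_i)=\mathrm{Fix}(\rho_i)=P_i.$$

*Step 3: moving the chain.* The second half of $\pi_1^{2N}$ visits $w$ after at least $N$ edges, so $w$ is a factor of $\rho_1\rho_1$. Write $\rho_1\rho_1=st$, where $s$ ends with the prefix $x$ of that factor. The path $s$ is injective on $P_1$, because $st$ fixes $P_1$ pointwise.

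The closed path $t\rho_is$ has image contained in $P_i\cdot s$. For $p\in P_i$ we have $(p\cdot s)\cdot t\rho_is=p\cdot s$. Therefore $\mathrm{Fix}(t\rho_is)=P_i\cdot s$. By (4), $P_1\cdot s\subseteq\mathrm{Im}(x)\subseteq\mathrm{Fix}(u)$ and $|\mathrm{Fix}(u)|\ge|\mathrm{Im}(w)|>|P_1|$. So
$$\mathrm{Fix}(u)\supsetneq P_1\cdot s\supsetneq\cdots\supsetneq P_r\cdot s$$
is a chain of $r+1$ loop sets in $M$. □

**Theorem 1.** Let $d\ge1$. A function $f:\Sigma^*\to\Sigma^*$ is a composition of $d$ ISL functions if and only if $f$ is subsequential, $T_f$ is counter-free and quiet, and $h(T_f)<d$. This holds whether the intermediate alphabets are arbitrary or all equal to $\Sigma$.

In particular, when a decomposition exists, the least number of ISL functions is exactly $h(T_f)+1$, and such a decomposition can be computed.

*Proof.* Suppose $f=g_d\circ\cdots\circ g_1$. Starting from $T_{g_d}$ and applying Lemma 1 a total of $d-1$ times gives a counter-free, quiet SFST for $f$ of height at most $d-1$. Lemma 2 transfers these properties to $T_f$.

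For the converse, we first show that a counter-free, quiet graph transducer $M$ with $h(M)<d$ agrees on its inputs with a composition of $d$ window functions. Let $W$ be as in Lemma 4.

If $h(M)=0$, the output of an edge of $W$ depends only on the edge. Then one window function suffices, and we pad with identities. Otherwise, passing to $W$ and deleting idle edges is a single window function. By Lemmas 3 and 4 and induction, $d-1$ further window functions compute $W^\flat$.

Now form $T'$ from $T_f$ by dropping the initial and final outputs and adding an input symbol $\ltimes$. This symbol leads from each $q$ to $q_0$ with output $\iota(q)$. A string containing $\ltimes$ sends all states to one state. So $T'$ is counter-free and quiet and has the same loop sets as $T_f$. Hence $T'$ computes a composition $g_d\circ\cdots\circ g_1$ of window functions, and
$$f(w)=\alpha\,T'(w\ltimes).$$
Replace $g_1$ by $w\mapsto g_1(w\ltimes)$, and prefix $\alpha$ to the output of $g_d$. All $d$ functions are ISL by Remark 1.

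To keep the intermediate strings over $\Sigma$, write the $i$th symbol of each intermediate alphabet as $a^ib$. If these codewords have length at most $L$, a window of width $kL+1$ ending in $b$ determines the last $k$ coded symbols, or all of them if there are fewer. So each window function can be replaced by one that reads codewords. Every step of the construction is effective. □

**Example 2 (The hierarchy is strict).** For $n\ge2$, take states $0,\dots,n-1$ over $\{a,b\}$, with initial state $0$. The symbol $a$ adds one and $b$ subtracts one, except that moves out of range leave the state unchanged. The only nonempty output is $b$, produced on reading $b$ in state $0$. The string $b^n$ separates all states, so this SFST is canonical.

It is counter-free because its transitions preserve order. The gap between two runs never grows, and a positive gap shrinks whenever either run produces output. So it is quiet.

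No nonempty string fixes all $n$ states, while $\mathrm{Fix}(a^ib^i)=\{0,\dots,n-1-i\}$ for $1\le i\le n-2$. The height is therefore $n-2$, and the function needs exactly $n-1$ ISL steps, however wide their windows are.

**Corollary 1.** If a composition of ISL functions is finite-to-one, then it is ISL, even if its components are not finite-to-one.

*Proof.* A loop set of $T_f$ would give a loop with empty output at a reachable state, and hence infinitely many inputs with the same output. So $h(T_f)=0$. □

### 4.4 Simplex ISL$_2$ functions

To obtain simplex functions, we first use more steps in exchange for windows of width two.

**Lemma 5.** Let $T$ be a counter-free, quiet SFST with $n$ states, input alphabet $A$, and empty initial and final outputs. Then $T$ computes a composition of at most $2^n+1$ window functions of width two, with intermediate alphabets of size at most $|A|\,4^nn^{2n}$.

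*Proof.* We maintain a graph transducer with two properties.

- Its vertices are distinct subsets of $Q$, each serving as its own fiber.
- Each edge behaves on its fiber as some string $y\sigma z$ does in $T$, where $\sigma\in A$ and the parts $y$ and $z$ produce no output.

Such a graph transducer is counter-free and quiet because $T$ is. The endpoints and behavior of an edge are determined by two subsets, a symbol and two maps $Q\to Q$. So at most $|A|\,4^nn^{2n}$ edges remain once parallel edges with identical behavior are identified.

Start with $T$. A *round* consists of windowing with $N=1$, merging vertices with equal fibers, contracting, and identifying parallel edges with identical behavior. By Lemma 3, a round preserves both properties and leaves no idle edges. It changes the input by a window function of width two and preserves the output.

Suppose that after some round the largest fibers have size $r\ge2$. The bijective edges between vertices of size $r$ form an acyclic graph. So some such vertex $P$ is the target of none of them. In the next round, a new fiber $\mathrm{Im}(e)$ has size at most $r$. It has size $r$ only if $e$ is one of these bijective edges, and then it equals the target of $e$. Thus $P$ disappears, and no new vertex of size at least $r$ appears.

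It follows that at most $\binom nr$ rounds are spent on size $r$. After at most $2^n$ rounds in all, every fiber is a singleton. The output is then a homomorphism of the sequence of edges. □

It remains to simulate these large alphabets with rules over $\Sigma$ alone. For $i\in\mathbb N$, the *block* $\langle i\rangle$ is $a^ib$. For a string $x$ of numbers, $\langle x\rangle$ is the concatenation of their blocks. Define two cascades:
$$D:\quad[a\to\lambda/b],\ [a\to\lambda/\rtimes];\qquad\qquad Z_y:\quad[b\to y/b],\ [b\to y/\rtimes].$$
In each pair, the first rule leaves the first symbol alone and the second affects only that symbol. So the pair simultaneously rewrites every target that is initial or follows $b$. On a string of blocks, $D$ lowers every positive index by one, and $Z_y$ replaces every $\langle0\rangle$ by $y$.

**Lemma 6.** Let $\varphi:\{0,\dots,K-1\}^*\to\mathbb N^*$ be a homomorphism. Some cascade maps $\langle x\rangle a^t$ to $\langle\varphi(x)\rangle$ for all $x$ and all $t\le K$.

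*Proof.* Write $\varphi(i)\oplus c$ for $\varphi(i)$ with $c$ added to every entry. For $j=0,\dots,K-1$, apply $Z_{\langle\varphi(j)\oplus(K-j)\rangle}$ and then $D$.

We claim that before stage $j$, an original block $\langle i\rangle$ has become $\langle i-j\rangle$ if $i\ge j$, and $\langle\varphi(i)\oplus(K-j)\rangle$ if $i<j$. This holds for $j=0$. If it holds for some $j<K$, then the blocks $\langle0\rangle$ are exactly those that began as $\langle j\rangle$. Stage $j$ replaces them and lowers every index, which gives the claim for $j+1$. The case $j=K$ is the required result.

The suffix $a^t$ is unaffected by each $Z_y$, and each $D$ removes one of its symbols until none is left. □

**Lemma 7.** Let $g:\{0,\dots,m-1\}^*\to\mathbb N^*$ be a window function of width two. Some cascade maps $\langle x\rangle$ to $\langle g(x)\rangle$ for all $x$.

*Proof.* By Lemma 6, replace each $\langle i\rangle$ by $\langle i+1\rangle\langle0\rangle^{m(i+1)}$. Then apply $Z_a$. For nonempty $x=i_1\cdots i_n$, the result is
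$$\langle i_1+1\rangle\ \langle m(i_1+1)+i_2+1\rangle\cdots\langle m(i_{n-1}+1)+i_n+1\rangle\ a^{m(i_n+1)}.$$
Subtracting one from an index and dividing by $m$ with remainder recovers the current symbol and its predecessor. The quotient is zero exactly at the first position. So each index determines its window. A second use of Lemma 6, with $K=m^2+m+1$, replaces each block by the coded output for its window and removes the trailing $a$'s. □

Identify the symbols of $\Sigma$ with $0,\dots,s-1$, where $s=|\Sigma|$, so that $b$ is $0$ and $a$ is $1$.

**Lemma 8.** There are cascades Encode and Decode such that $\mathrm{Encode}(w)=\langle w\rangle$ and $\mathrm{Decode}(\langle w\rangle)=w$ for every $w\in\Sigma^*$.

*Proof.* To encode, do the following for each $\sigma\ne b$ in turn:

1. apply $[\sigma\to\sigma\sigma/e]$ for each $e\neq\sigma$, including $e=\rtimes$;
2. apply $[\sigma\to\sigma b/\sigma]$;
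3. apply $[\sigma\to\lambda/\sigma]$.

Each maximal run of $\sigma$ is lengthened exactly once in step 1, so it undergoes
$$\sigma^n\ \longmapsto\ \sigma^{n+1}\ \longmapsto\ \sigma(\sigma b)^n\ \longmapsto\ (\sigma b)^n.$$
Thus every $\sigma\neq b$ is replaced by $\sigma b$. The symbols $b$ and $a$ are now coded correctly. Every other symbol $c$ is initial or follows $b$. If $c$ has number $i$, the rules $[c\to a^i/b]$ and $[c\to a^i/\rtimes]$ complete its encoding.

To decode, let $c_0,\dots,c_{s-3}$ be the symbols other than $a$ and $b$. Use Lemma 6 to renumber $c_j$ as $j$, $b$ as $s-2$, and $a$ as $s-1$. For $j=0,\dots,s-3$, apply $Z_{c_jb}$ and then $D$. Neither operation changes a factor $c_ib$ once it has been produced. Now $b$ is represented by $b$, and every $\sigma\ne b$ by $\sigma b$. Finish with $[b\to\lambda/\sigma]$ for each $\sigma\ne b$. □

**Theorem 2.** A function $f:\Sigma^*\to\Sigma^*$ is computed by a cascade of simplex ISL$_2$ functions over $\Sigma$ if and only if $f$ is prefix-preserving and subsequential, and $T_f$ is counter-free and quiet. If $T_f$ has $n$ states, a cascade can be constructed in time $2^{O(n\log n)}$ times a polynomial in the size of $T_f$.

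*Proof.* Simplex functions are prefix-preserving and ISL, so necessity follows from Theorem 1.

For sufficiency, apply Lemma 5 to $T_f$ and number the symbols of each intermediate alphabet. The cascade consists of Encode, the simulations of Lemma 7 in order, and Decode. Each round and its simulation take time polynomial in the alphabet sizes and output lengths, which gives the time bound. □

**Remark 3.** If $\Sigma$ has a third symbol $c$, then rules that delete, substitute or insert a single symbol suffice.

To see this, note that for $\sigma\ne c$ the homomorphism $c\mapsto\sigma c$ is computed by the rules $[c\to\sigma c/e]$ for all $e$, taking $e=\sigma$ first. Likewise $c\mapsto\lambda$ is computed by the rules $[c\to\lambda/e]$, taking $e=c$ first. Composing these gives $c\mapsto y$ for any $y\in\{a,b\}^*$, which covers the last step of Encode. The only other long rules are those of $Z_y$ in Lemma 6. They act on strings without $c$, so $Z_y$ can be replaced by $Z_c$ followed by $c\mapsto y$.

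Right contexts add very little to what cascades can do.

**Corollary 2.** Every composition $f:\Sigma^*\to\Sigma^*$ of ISL functions with $f(\lambda)=\lambda$ is computed by a list of simplex functions together with a single rule that inserts a fixed string after a word-final $b$.

*Proof.* Here $\alpha=\lambda$, so $f(w)=T'(w\ltimes)$ for the transducer $T'$ in the proof of Theorem 1. Give $\ltimes$ the number $s$. Apply Encode, insert $\langle s\rangle$ after the final $b$, simulate $T'$ by Lemmas 5 and 7, and apply Decode. On the empty input, every step returns $\lambda$. □

## 5 Learning Paradigm

Fix $\Sigma$. A *sample* of $f$ is a finite set of pairs $(w,f(w))$, and its size is the total length of its strings. A learner maps samples to representations of functions.

**Definition 5 (Characteristic sample).** A sample $S$ of $f$ is *characteristic* for a learner if the learner returns a representation of $f$ on every sample of $f$ that contains $S$.

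Different cascades can compute the same function. For instance, Encode followed by Decode is the identity. So no learner can always recover the list of rules that generated its data. The goal is to converge on one correct cascade that depends only on $f$.

We use the following property of OSTIA (Oncina et al., 1993; de la Higuera, 2010). It runs in polynomial time, and every total subsequential $f$ has a characteristic sample for it of size polynomial in the size of $T_f$.

## 6 Algorithm

Algorithm 1 keeps the two-stage design of Wang and Jardine (2026), with the construction of Theorem 2 as its second stage. It is not told the number of rules.

**Algorithm 1: Cascade inference**

**Data:** A sample $S$

1. $T:=\mathrm{OSTIA}(S)$. If $T$ is not total, return the empty cascade.
2. Put $T$ in canonical form.
3. If $T$ has a nonempty initial or final output, is not counter-free, or is not quiet, return the empty cascade.
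4. $M:=T$ and $C:=\mathrm{Encode}$.
5. While some fiber of $M$ has more than one element:
   - perform one round of Lemma 5 on $M$;
   - append to $C$ the cascade of Lemma 7 for that round's window function.
6. Append to $C$ the cascade of Lemma 6 that sends each edge of $M$ to its output.
7. Append Decode and return $C$.

To learn a shortest composition of ISL functions instead, allow initial and final outputs in line 3, and replace lines 4–7 by the construction of Theorem 1.

## 7 Correctness and Complexity

**Theorem 3.** Given an SFST and its alphabet, it is PSPACE-complete to decide whether its function is computed by a cascade. The same holds for compositions of ISL functions. When a decomposition exists, the least number of ISL functions is computable in polynomial space.

*Proof.* Compute the canonical SFST and inspect its initial and final outputs. A nondeterministic machine can guess a string $u$ one symbol at a time. It need only store the map $q\mapsto q\cdot u$ and, for each $q$, whether $\omega(q,u)$ is empty. In this way it finds a violation of either condition in Definition 3, or a chain of loop sets of a given length, in polynomial space. The upper bounds follow from Savitch's theorem and Theorems 1 and 2.

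For hardness, we use the theorem of Cho and Huynh (1991) that deciding whether a minimal deterministic automaton is counter-free is PSPACE-complete. Given such an automaton, give all its transitions empty output. Add a symbol $\#$ that leads from every state to the initial state, with output $\#$ from accepting states and $\lambda$ from the others. Let the initial and final outputs be empty.

Strings of the form $u\#$ separate the states, so this SFST is canonical. A string containing $\#$ sends all states to one state, and any other string has empty output. Hence the SFST is quiet, and it is counter-free exactly when the automaton is. Theorems 1 and 2 complete the reduction. □

**Lemma 9.** There is a constant $c$ such that, for each $j\geq 1$, some cascade of size at most $cj$ erases every string shorter than $2^j$ but does not erase every string.

*Proof.* Let $\eta$ be the window function of width three that outputs $b$ on the window $aab$, outputs $a$ on every other window ending in $ab$, and otherwise outputs $\lambda$. By Theorems 1 and 2, it is computed by a cascade of some size $c$.

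Occurrences of $ab$ cannot overlap, so $|\eta(w)|\le|w|/2$. Hence $\eta^j$ erases every string shorter than $2^j$. On the other hand, let $\mu$ be the homomorphism $a\mapsto ab$, $b\mapsto aab$. Then $\eta(\mu(w))=w$ for $w\in\{a,b\}^*$, so $\eta^j(\mu^j(a))=a$. □

**Theorem 4.**

1. Every function $f$ computed by a cascade has a characteristic sample for Algorithm 1 of size polynomial in the size of $T_f$. On samples of $f$ containing it, the cascade returned depends only on $f$.
2. If $f$ is computed by a cascade of size $m$, this sample has size $2^{O(m)}$.
3. There is an $\varepsilon>0$ with the following property. For every learner that has characteristic samples for all cascades, and all sufficiently large $m$, some cascade of size at most $m$ has an input of length at least $2^{\varepsilon m}$ in each of its characteristic samples.

*Proof.* On a sample containing OSTIA's characteristic sample, line 2 produces $T_f$. Part 1 then follows from Theorem 2.

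For part 2, take the product of the two-state transducers for the rules. It has at most $2^m$ states and empty initial and final outputs. Each transition outputs at most $\prod\max(1,|y|)\le2^m$ symbols, where $y$ ranges over the replacement strings. By (2), with every $y_q$ empty, the same bounds hold for $T_f$.

For part 3, the function that erases everything is a window function, so it is computed by a cascade. Let $S_0$ be a characteristic sample for it. Let $j=\lfloor m/c\rfloor$, with $m$ large enough that every input in $S_0$ is shorter than $2^j$.

Suppose $\eta^j$ had a characteristic sample $S$ whose inputs were all shorter than $2^j$. By Lemma 9, $S\cup S_0$ would be a sample of both functions, and it would contain a characteristic sample for each. The learner's answer would then represent two different functions, which is impossible. So we may take $\varepsilon=1/(2c)$. □

## 8 Discussion and Conclusion

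Ordering local processes adds a specific kind of power. It permits arbitrary counter-free computation over material that is being deleted, and each level of nested loop sets costs exactly one further step. It never produces a map like the first one in Example 1, where a dependency crosses an unbounded stretch of material that surfaces. Neither opaque orderings nor abstract intermediate segments change this, because Theorem 1 allows arbitrary intermediate alphabets.

Theorem 2 shows that the simplex restriction constrains a grammar only together with limits on the number or interaction of its rules. Without such limits, simplex functions express every prefix-preserving map that ISL functions of any window size can express in combination. Likewise, the strategy of learning a transducer and then decomposing it works for every cascade, but by Theorem 4 no learner can keep the data polynomial in the size of the grammar.

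Two questions of economy remain. Theorem 1 minimizes the number of steps but may use very wide windows, and Theorem 2 makes no attempt to minimize the number of rules. Finding the shortest cascade for a given transducer is the natural next problem, since short cascades are the plausible phonological analyses.
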